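# Bandit LQR Control with Reactive Costs: Worst-Case Regret for Every Curvature Sequence at the Critical Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit Linear Quadratic Regulator (LQR) control of a known stable system with heterogeneous cost curvatures $\alpha_1,\dots,\alpha_T$ and oblivious semi-adversarial disturbances. For oblivious costs, Yan, Wang and Zhao (2024) obtain regret between $\widetilde{\mathcal O}(\sqrt T)$ and $\widetilde{\mathcal O}(T^{2/3})$. We ask how far these guarantees extend to costs that react to the learner's actions after a fixed delay. Regret is measured on the realized costs against the best disturbance-response policy in hindsight. We focus on *critical* systems, in which exactly one output direction is controllable but out of reach of the actions that the adversary has not yet seen. On every such system, an efficient learner with unconstrained actions attains, up to logarithmic factors, the regret
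$$\max_{t\le T}\ \min\big\{t^{4/5},\ t^{8/9}(\alpha_1+\dots+\alpha_t)^{-1/9}\big\}.$$
On one explicit critical system, we prove a matching lower bound for every curvature sequence. For curvatures bounded away from zero, the resulting rate $\widetilde\Theta(T^{7/9})$ is the minimax regret of every critical system with at least three outputs.

## 1. Introduction

In online LQR control, a learner steers the system
$$\mathbf x_{t+1}=A\mathbf x_t+B\mathbf u_t+\boldsymbol\xi_t,\qquad \mathbf y_t=C\mathbf x_t+\mathbf e_t, \tag{1.1}$$
and pays $c_t(\mathbf y_t,\mathbf u_t)=\mathbf y_t^\top Q_t\mathbf y_t+\mathbf u_t^\top R_t\mathbf u_t$. Under *bandit* feedback it sees this number but not the matrices. Its regret against a policy class $\mathcal M$ is
$$\mathrm{Reg}_T\triangleq\sum_{t=1}^Tc_t(\mathbf y_t,\mathbf u_t)-\min_{M\in\mathcal M}\sum_{t=1}^Tc_t(\mathbf y_t(M),\mathbf u_t(M)). \tag{1.2}$$

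Gradu et al. (2020) and Cassel and Koren (2020) gave the first guarantees for bandit control with adversarial costs. For strongly convex quadratic costs, $\widetilde{\mathcal O}(\sqrt T)$ regret is attainable under semi-adversarial disturbances (Sun et al., 2023) and under adversarial ones (Suggala et al., 2024). Sun and Lu (2024) extended this rate to strongly convex smooth costs. Yan et al. (2024) allowed *heterogeneous* curvatures $Q_t,R_t\succeq\alpha_tI$ and obtained bounds that interpolate between $\sqrt T$ and $T^{2/3}$.

These control guarantees assume that the costs are fixed in advance. The assumption has a delicate role in Yan et al. (2024). Their "with-history" reduction already produces losses that depend on old actions, and their Remark 3 explains that the analysis survives because obliviousness of the costs keeps the comparator deterministic. This suggests a question: *what can curvature achieve when the costs themselves react to old actions?*

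Suppose that the adversary sees all but the latest actions. The learner can then move the output secretly only within a subspace $V$. If $V$ misses a controllable direction and has codimension at least two, regret is linear (Proposition 1). We study the boundary case, where $V$ misses a controllable direction and has codimension one. We call such a system *critical*. For example, every controllable single-input system with $C=I$ and at least two states is critical for exactly one delay.

**Table 1.** Regret for four kinds of curvature sequence. The first row lists upper bounds of Yan et al. (2024). In the second row, the upper bounds hold on all critical systems and the lower bounds hold on system (2.2). The set $\mathcal T$ of corrupted rounds is placed in the worst way.

| | Convexity ($\alpha_t=0$) | Quadraticity ($\alpha_t=\alpha$) | Corrupted ($\alpha_t=\mathbb 1_{t\notin\mathcal T}$) | Decaying ($\alpha_t=t^{-\gamma}$) |
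|---|---|---|---|---|
| Oblivious costs, $\widetilde{\mathcal O}$ | $T^{2/3}$ | $\alpha^{-1/2}\sqrt T$ | $\sqrt T+\lvert\mathcal T\rvert^{2/3}$ | $T^{\min\{(1+\gamma)/2,\,2/3\}}$ |
| Reactive costs, $\widetilde\Theta$ [Corollary 1] | $T^{4/5}$ | $\min\{\alpha^{-1/9}T^{7/9},T^{4/5}\}$ | $T^{7/9}+\lvert\mathcal T\rvert^{4/5}$ | $T^{\min\{(7+\gamma)/9,\,4/5\}}$ |

**Results.** Write $\alpha_{1:t}=\sum_{s\le t}\alpha_s$ and
$$\mathfrak R_T(\alpha)\triangleq\max_{t\le T}\min\big\{t^{4/5},\,t^{8/9}\alpha_{1:t}^{-1/9}\big\}.$$
For stable systems and oblivious semi-adversarial disturbances, we prove three bounds.

- On an explicit critical system, every learner has regret $\Omega(\mathfrak R_T(\alpha))$, for every curvature sequence.
- On every critical system with at least three outputs, every learner has regret $\widetilde\Omega(T^{7/9})$, even if all costs have condition number at most three.
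- On every critical system, one algorithm with unconstrained actions has regret $\widetilde{\mathcal O}(\mathfrak R_T(\alpha))$.

Thus obliviousness cannot be removed from the theorem of Yan et al. (2024). Without it, even well-conditioned costs force more regret than $T^{3/4}$, the largest rate in their table.

**Techniques.** For a quadratic form, Euler's identity recovers the derivative normal to $V$ from the cost value and the derivatives along $V$. The recovery divides by the normal coordinate $w_t$ of the output, so the learner needs to move $w_t$ away from zero. The adversary sees this movement.

Our lower bound charges the movement at first order and hides the signal in the rare rounds where $w_t$ is almost zero. Our algorithm uses the charge as evidence. A positive semi-definite cost can impose a large charge only in directions where it is strongly curved. The learner therefore estimates the charges it pays and converts them into a regularizer.

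**Organization.** Section 2 gives the setup and reviews earlier work. Section 3 presents the lower bound, the algorithm and their consequences. Section 4 concludes. Proofs omitted from Section 3 appear in the appendices.

## 2. Preliminaries

### 2.1. Problem Setup

The matrices in (1.1) are known, and $\mathbf x_1=\mathbf 0$. In round $t$, the learner sees $\mathbf y_t\in\mathbb R^{d_{\mathbf y}}$ and picks any $\mathbf u_t\in\mathbb R^{d_{\mathbf u}}$, possibly at random. It then sees $c_t(\mathbf y_t,\mathbf u_t)$ and $\alpha_t$. With $G^{[i]}=CA^{i-1}B$,
$$\mathbf y_t=\mathbf y_t^{\rm nat}+\sum_{i=1}^{t-1}G^{[i]}\mathbf u_{t-i}, \tag{2.1}$$
where $\mathbf y_t^{\rm nat}$ is the output under zero actions. The learner can compute it. We set $\mathbf y^{\rm nat}_t=\mathbf 0$ for $t\le0$.

A disturbance-response policy (Simchowitz et al., 2020) plays $\mathbf u_t(M)=\sum_{i=0}^{m-1}M^{[i]}\mathbf y^{\rm nat}_{t-i}$. The comparator class is $\mathcal M=\{M:\sum_i\|M^{[i]}\|_{\rm op}\le R\}$ for fixed $m\ge1$ and $R>0$. We view it as a subset of $\mathbb R^d$, where $d=md_{\mathbf u}d_{\mathbf y}$.

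**Assumption 1** (Stability). The spectral radius of $A$ is less than one.

**Assumption 2** (Disturbance). The environment draws the disturbances and a private seed before the game, independently of the learner's randomness, with $\|\boldsymbol\xi_t\|,\|\mathbf e_t\|\le W$. Moreover, $\mathbf e_t=\mathbf e_t^{\rm adv}+\mathbf e_t^{\rm sto}$. Given all $\boldsymbol\xi_t$ and $\mathbf e_t^{\rm adv}$, the vectors $\mathbf e_t^{\rm sto}$ are independent and centered, with covariance at least $\mathrm{Var}_{\mathbf e}I\succ0$.

**Assumption 3** (Cost). We have $\alpha_tI\preceq Q_t,R_t\preceq3I$ for a sequence $\alpha\in[0,1]^T$ fixed in advance.

**Assumption 4** (Reaction delay). For a known integer $D\ge1$, the pair $(Q_t,R_t)$ is a function of $\mathbf u_1,\dots,\mathbf u_{t-D-1}$, the disturbance sequence and the environment's seed.

We study $\mathbb E[\mathrm{Reg}_T]$. Both sums in (1.2) use the realized costs, and the minimum is inside the expectation.

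**Definition 1.** The *hidden subspace* is $V=\sum_{i=1}^D\operatorname{range}G^{[i]}$. The system is *critical* if $\dim V=d_{\mathbf y}-1$ and the range of some $G^{[i]}$ is not contained in $V$. In that case $\mathbf n$ denotes a unit normal to $V$.

A controllable single-input system with $C=I$ is critical for $D=d_{\mathbf y}-1$. Another critical system has three fast actuators and one slow actuator:
$$\mathbf y_t=\big(u_{t-1,1},\,u_{t-1,2},\,u_{t-1,3},\,u_{t-D-1,4}\big)+\mathbf y_t^{\rm nat}. \tag{2.2}$$
It is realized by a shift register, so its matrix $A$ is nilpotent.

**Notations.** We write $\mathbf z_t=(\mathbf y_t,\mathbf u_t)$, and $\mathbf z_t(M)$ for the same pair under policy $M$. Unmarked norms are Euclidean or operator norms, and $\|x\|_K^2=x^\top Kx$. The symbols $\lesssim$ and $\mathcal O$ hide constants that depend only on the system and on $D,m,R,W,\mathrm{Var}_{\mathbf e}$. A tilde also hides powers of $\log T$.

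### 2.2. Curvature and Non-oblivious Adversaries

Adaptation to heterogeneous curvature originates with Bartlett et al. (2007), who add artificial regularization when the observed curvature is small. Luo et al. (2022) carried this idea to bandit feedback, and Yan et al. (2024) carried it to bandit control. With full information, Charikar et al. (2026) prove lower bounds for each cumulative curvature sequence.

Without memory, an adaptive adversary does not change the $\sqrt T$ exponent of bandit convex optimization (see Bakhtiari et al., 2026). With memory, Sun et al. (2023) allow losses that depend on randomness older than the memory window and compete with a fixed comparator. They remark that learning can become impossible without this restriction.

The closest lower bound that we know is the $\widetilde\Omega(T^{2/3})$ bound of Suggala et al. (2024), which builds on Dekel et al. (2014). It concerns quadratic losses with memory that are not strongly convex. Our lower bounds have larger exponents and hold for LQR itself, against the adversary of Assumption 4.

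## 3. Our Results

The lower and upper bounds use the same parameters. For a length $N\ge1$ and a total curvature $\mu\in[N^{4/5},N]$, let
$$h=\mu/N,\qquad \kappa=(N\mu)^{-1/9},\qquad b=\sqrt{\kappa h}. \tag{3.1}$$
The target regret is $N\kappa=N^{8/9}\mu^{-1/9}$. Substitution gives
$$N\kappa^4b=1,\qquad N^{-2/9}\le\kappa\le N^{-1/5},\qquad \kappa\le b\le h\le1. \tag{3.2}$$

### 3.1. Lower Bound

**Theorem 1.** *Let $W\ge3$ and $\mathrm{Var}_{\mathbf e}\le1/(2d_{\mathbf y})$, and let $T$ exceed a constant. Fix any $\alpha\in[0,1]^T$ and any learner, which may know $\alpha$ in advance. In each case below, some environment satisfying Assumptions 2–4 forces the stated regret.*

*(i) On any stable critical system, $\mathbb E[\mathrm{Reg}_T]\gtrsim T^{7/9}$ if $d_{\mathbf y}\ge4$, and $\mathbb E[\mathrm{Reg}_T]\gtrsim T^{7/9}/\log T$ if $d_{\mathbf y}=3$.*

*(ii) On system (2.2), $\mathbb E[\mathrm{Reg}_T]\gtrsim\mathfrak R_T(\alpha)$.*

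For (i), take $N=\mu=T$. For (ii), let $N$ attain the maximum in $\mathfrak R_T(\alpha)$ and take $\mu=\max\{N^{4/5},\alpha_{1:N}\}$. Then $N\kappa=\mathfrak R_T(\alpha)\ge T^{7/9}$. In both cases $N$ is large when $T$ is. Put
$$h_t=\max\{h,\alpha_t\},\qquad\delta=\kappa/\sqrt h\le1,\qquad\eta=b\delta=\kappa^{3/2}.$$
We describe the first $N$ rounds of two environments, indexed by $\theta\in\{0,1\}$.

**Disturbances.** Set $\boldsymbol\xi_t=\mathbf 0$ and
$$\mathbf y_t^{\rm nat}=\mathbf e_t=\mathbf a_t+\zeta_t\mathbf n+(1-q_t)\boldsymbol\chi_t.$$
All variables on the right are independent. The vector $\mathbf a_t$ is uniform on the unit ball of $V$, $\zeta_t$ is uniform on $[-\delta,\delta]$, $q_t\sim\mathrm{Bern}(1/4)$, and $\boldsymbol\chi_t$ is uniform on the unit sphere of $\mathbb R^{d_{\mathbf y}}$. Assumption 2 holds with $\mathbf e_t^{\rm sto}=(1-q_t)\boldsymbol\chi_t$. Fix a unit vector $\mathbf v\in V$ and let $p_t=\langle\mathbf v,\mathbf a_t\rangle$.

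**A reference policy.** Let $j>D$ be the first index with $\mathbf n^\top G^{[j]}\ne0$. Choose $\mathbf u^\circ$ with $\mathbf n^\top G^{[j]}\mathbf u^\circ=1$, and let $M^\circ$ be the policy that plays $\langle\mathbf v,\mathbf e_t\rangle\mathbf u^\circ$.

For the learner, let $\mathbf d_t=\mathbf y_t-\mathbf e_t$, let $\mathbf d_t^V$ be its projection on $V$, and let $\omega_t=\langle\mathbf n,\mathbf d_t\rangle$. Define $\mathbf d_t^\circ$ and $\omega_t^\circ$ likewise for $M^\circ$. By (2.1), the adversary knows both $\omega_t$ and $\omega_t^\circ$ when it chooses $c_t$.

**Costs.** Let $w_t=\zeta_t+\omega_t$, and call round $t$ *masked* if $|w_t|\le\eta$. Put $\lambda_t=1$ in masked rounds and $\lambda_t=\sqrt{h_t}$ otherwise. Let $\Lambda_t$ act as the identity on $V$ and multiply $\mathbf n$ by $\lambda_t$. Define the symmetric matrix $S_t$ by
$$\mathbf y^\top S_t\mathbf y=\frac{q_t}8\langle\mathbf v,\mathbf y\rangle\Big[\underbrace{\tfrac{\sqrt h}{\lambda_t}\operatorname{sgn}(\omega_t)\,p_t\langle\mathbf n,\mathbf y\rangle}_{\text{Charge}}+\underbrace{\theta\,\mathbb 1_{\rm masked}\operatorname{sgn}(\omega_t^\circ)\big(p_t\langle\mathbf n,\mathbf y\rangle-w_t\langle\mathbf v,\mathbf y\rangle\big)}_{\text{Signal}}\Big]. \tag{3.3}$$
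Then $\|S_t\|_{\rm F}\le1/2$. Draw $\Xi_t$ from the unit Frobenius sphere of symmetric matrices, with density $1+\langle\Xi,S_t\rangle$ relative to the uniform law. Finally, set
$$Q_t=\Lambda_t(2I+\Xi_t)\Lambda_t,\qquad R_t=h_tI.$$
Since $\Lambda_t^2\preceq Q_t\preceq3\Lambda_t^2$, Assumptions 3 and 4 hold.

We may assume $\mathbb E\|\mathbf u_t\|^2<\infty$, as otherwise the expected regret is infinite. Let $\mathcal F_{t-1}$ contain the learner's seed and all variables of rounds before $t$. The *record* consists of the learner's seed, the variables $(\mathbf a_t,\zeta_t,q_t,\boldsymbol\chi_t)_{t\le N}$ and the first $N$ observed costs. Denote its law by $P_\theta$. Let $L_N=1$ if $d_{\mathbf y}\ge4$, and $L_N=\log N$ if $d_{\mathbf y}=3$.

As in Shamir (2013), we bound the learner's information by its own excess cost.

**Lemma 1** (Key Technical Result). *There is a constant $c_1>0$ such that the following hold for large $N$.*

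*(a) There are functions $\psi_t$ and $\pi_t$ of $\omega_t$, the same for both values of $\theta$, such that*
$$\mathbb E_\theta[2Q_t\mathbf e_t\mid\mathcal F_{t-1}]=\big(\psi_t+\theta c_1\pi_t\operatorname{sgn}\omega_t^\circ\big)\mathbf n.$$
*Here $0\le\pi_t\le b$, and $\pi_t=b$ if $|\omega_t|\le\delta/2$.*

*(b) The excess over the zero policy satisfies*
$$\mathbb E_\theta\sum_{t\le N}\big[c_t(\mathbf z_t)-c_t(\mathbf z_t(0))\big]\ \ge\ \mathcal E_\theta\triangleq\mathbb E_\theta\sum_{t\le N}\Big(\|\mathbf d_t^V\|^2+\tfrac{c_1}2\sqrt h\,|\omega_t|\Big).$$

*(c) $\mathrm{KL}(P_0\|P_1)\lesssim L_N\,\mathcal E_0/(N\kappa)$.*

*Proof.* (a) Let $k_0=d_{\mathbf y}(d_{\mathbf y}+1)/2$. The mean of $\Xi_t$ under its tilted law is $S_t/k_0$. The desired expectation is therefore the conditional mean of $4\Lambda_t^2\mathbf e_t+2\Lambda_tS_t\Lambda_t\mathbf e_t/k_0$.

Let $\pi_t$ be the conditional probability that round $t$ is masked. It has the stated properties because $\eta/\delta=b\le1/2$. Given $\mathcal F_{t-1}$, the matrix $\Lambda_t$ depends only on $\zeta_t$. The first term thus has mean $4(1-h_t)\mathbb E[\zeta_t\mathbb 1_{\rm masked}\mid\mathcal F_{t-1}]\,\mathbf n$, of norm at most $4\eta$.

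The vector $2\Lambda_tS_t\Lambda_t\mathbf e_t$ is the gradient at $\mathbf e_t$ of the form (3.3) composed with $\Lambda_t$. Its $\mathbf v$-component is odd in $p_t$ and has mean zero. Its $\mathbf n$-component is
$$\tfrac18q_tp_t^2\big(\sqrt h\operatorname{sgn}\omega_t+\theta\,\mathbb 1_{\rm masked}\operatorname{sgn}\omega_t^\circ\big).$$
This proves (a) with $c_1=\mathbb E[p_t^2]/(32k_0)$ and $|\psi_t-c_1\sqrt h\operatorname{sgn}\omega_t|\le4\eta$.

(b) The excess in round $t$ is at least $\langle2Q_t\mathbf e_t,\mathbf d_t\rangle+\|\mathbf d_t^V\|^2$, and $\mathbf d_t$ is $\mathcal F_{t-1}$-measurable. By (a), the first term has conditional mean at least $(c_1\sqrt h-4\eta-c_1b)|\omega_t|$. Since $\eta\le b=\sqrt{\kappa h}$ and $\kappa\to0$, the claim follows.

(c) Condition on the record before round $t$ and on that round's disturbance variables. Almost surely $\mathbf y_t\ne\mathbf 0$. Put $\hat{\mathbf y}=\Lambda_t\mathbf y_t/\|\Lambda_t\mathbf y_t\|$. The observed cost is an affine function of $o=\langle\Xi_t,\hat{\mathbf y}\hat{\mathbf y}^\top\rangle$, and this function does not depend on $\theta$.

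Under the uniform law, $\mathbb E[\Xi\mid o]=o\,\hat{\mathbf y}\hat{\mathbf y}^\top$. Under the tilted law, $o$ therefore has relative density $1+o\,\hat{\mathbf y}^\top S_t\hat{\mathbf y}\ge1/2$. Bounding KL by $\chi^2$, the divergence in this round is at most
$$2\big(\hat{\mathbf y}^\top(S_t^{\theta=1}-S_t^{\theta=0})\hat{\mathbf y}\big)^2.$$

This vanishes unless $q_t=1$ and the round is masked. In that case $\Lambda_t=I$, $\langle\mathbf n,\mathbf y_t\rangle=w_t$ and $\langle\mathbf v,\mathbf y_t\rangle=p_t+\langle\mathbf v,\mathbf d_t\rangle$. Hence
$$p_t\langle\mathbf n,\mathbf y_t\rangle-w_t\langle\mathbf v,\mathbf y_t\rangle=-w_t\langle\mathbf v,\mathbf d_t\rangle,$$
and the divergence is at most
$$\frac{w_t^2\,\|\mathbf d_t^V\|^2}{\|\mathbf y_t\|^2}\le\frac{\eta^2\,\|\mathbf d_t^V\|^2}{\eta^2+\|\mathbf a_t+\mathbf d_t^V\|^2}.$$
The vector $\mathbf a_t$ has a bounded density in dimension $d_{\mathbf y}-1$. So, uniformly in $\mathbf x\in V$,
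$$\mathbb E\frac1{\eta^2+\|\mathbf a_t+\mathbf x\|^2}\lesssim1+\int_0^1\frac{r^{d_{\mathbf y}-2}}{\eta^2+r^2}\,dr\lesssim L_N.$$
Given the past, masking has probability at most $b$ and is independent of $\mathbf a_t$. The chain rule gives $\mathrm{KL}(P_0\|P_1)\lesssim b\eta^2L_N\mathcal E_0$. By (3.2), $b\eta^2=1/(N\kappa)$. ∎

A learner with small excess cost thus cannot identify $\theta$. Yet $\theta$ changes the slope of the cumulative cost along $M^\circ$ by order $bN$. This is worth $(bN)^2/\mu=N\kappa$ to the comparator. Appendix A.1 makes this precise and proves Theorem 1.

**Remark 1.** The adversary does not need to see the current stochastic noise. Draw fair bits $\iota_t$ in advance. Let $q_t\sim\mathrm{Bern}(1/2)$ if $\iota_t=1$, and let $q_t=0$ otherwise. In (3.3), replace the factor $q_t$ by $1$ if $\iota_t=1$ and by $-1/2$ otherwise. Given $q_t$, the new factor has mean $q_t$. The density of $\Xi_t$ is affine in this factor, so the law of the game is unchanged. Given the bits, the noise still has covariance at least $I/(2d_{\mathbf y})$. ◁

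With a second predictable direction, the signal can be hidden completely. The proof is in Appendix A.2.

**Proposition 1.** *Consider a stable system with $\dim V\le d_{\mathbf y}-2$ such that the range of some $G^{[i]}$ is not contained in $V$. For $W,\mathrm{Var}_{\mathbf e},T$ and $\alpha$ as in Theorem 1, every learner has $\mathbb E[\mathrm{Reg}_T]\gtrsim T$ in some admissible environment.*

### 3.2. A Matching Algorithm

For $N=1,2,4,\dots$, *phase* $N$ consists of the rounds $N\le t<2N$ with $t\le T$. Let $\sigma_N$ be the smallest eigenvalue of the quadratic form $M\mapsto\sum_{t<N}\alpha_t\|\mathbf u_t(M)\|^2$. The phase uses (3.1) with
$$\mu=\mu_N=\max\{N^{4/5},\min\{\sigma_N,N\}\}.$$

Each phase is cut into *epochs* of length $\lceil1/\kappa\rceil$, the last possibly shorter. During an epoch the learner follows one policy $M_t=\bar M+\Sigma s$, where $\bar M\in\mathcal M$. The *dither* $s$ is uniform on $[-1,1]^d$ and is redrawn in every epoch. Its shape is
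$$\Sigma=\kappa\big(I+\sqrt N K^{-1/2}\big) \tag{3.4}$$
for a matrix $K\succeq\mu I$ specified below. By (3.2), $\|\Sigma\|\le\kappa+\kappa/\sqrt h\le2$.

In the analysis we condition on the disturbances and the environment's seed. The phase parameters and the epochs are then deterministic.

#### 3.2.1. Gradient Estimation

Fix an orthonormal basis of $V\times\mathbb R^{d_{\mathbf u}}$, and let $k$ be its size. Whenever rounds $t-D$ and $t$ lie in the same epoch, the learner draws two variables at time $t-D$. The first is a coin $\beta_t\sim\mathrm{Bern}(\kappa)$. The second is a vector $\Delta_t$, uniform among zero and the $2k$ signed basis vectors. Coins that are not drawn count as zero.

Round $t$ is *free* if its coin is drawn and $\beta_{t-1}=\dots=\beta_{t-D}=0$. It is *probed* if it is free and $\beta_t=1$. This spacing rule is from Cassel and Koren (2020). To probe round $t$, the learner adds fixed bounded corrections to $\mathbf u_{t-D},\dots,\mathbf u_t$ that displace $\mathbf z_t$ by $\Delta_t$. Such corrections exist by Definition 1. The windows of different probes are disjoint.

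We use an epoch-level version of the with-history loss of Sun et al. (2023). Let $\bar{\mathbf z}_t(M)$ be the pair reached in round $t$ under the following actions. Before the current epoch, they are the actions actually played. Within it, they follow $M$, plus the corrections for probed rounds earlier than $t$. Then
$$\bar{\mathbf z}_t(M)=\bar{\mathbf z}_t(0)+\Phi_tM,$$
where $\Phi_t$ is deterministic and $\bar{\mathbf z}_t(0)$ does not depend on the current dither. Identify $\mathbf n$ with $(\mathbf n,\mathbf 0)$ and define
$$f_t=c_t\circ\bar{\mathbf z}_t,\qquad g_t=\nabla f_t(M_t),\qquad w_t=\langle\mathbf n,\bar{\mathbf z}_t(M_t)\rangle,\qquad\phi_t=\Phi_t^\top\mathbf n.$$
By stability, all the trajectories that we use are bounded by constants, as are $\Phi_t$ and $g_t$.

In this part, a round is *masked* if $|w_t|<b\|\Sigma\phi_t\|$. In a probed round that is not masked, set
$$\hat\gamma_t=\tfrac{2k+1}2c_t(\mathbf z_t)\Delta_t,\qquad\hat c_t=(2k+1)c_t(\mathbf z_t)\mathbb 1_{\Delta_t=0},$$
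$$\hat g_t=\frac1\kappa\left(\Phi_t^\top\hat\gamma_t+\frac{2\hat c_t-\langle\hat\gamma_t,\bar{\mathbf z}_t(M_t)\rangle}{w_t}\,\phi_t\right). \tag{3.5}$$
The second term is omitted if $\phi_t=0$. In all other rounds, $\hat g_t=0$.

Let $\mathcal G_t$ be generated by all dithers and by the coins and directions with index at most $t$. Let $\bar g_t=g_t$ if round $t$ is free and not masked, and $\bar g_t=0$ otherwise.

**Lemma 2.** *The vectors $\nu_t=\bar g_t-\hat g_t$ are martingale differences for $(\mathcal G_t)$, and $\bar g_t$ is $\mathcal G_{t-1}$-measurable. Moreover,*
$$\mathbb E\|\hat g_t\|^2\lesssim N\kappa,\qquad\mathbb E\|\hat g_t\|_{K^{-1}}^2\lesssim\kappa,\qquad\|\hat g_t\|\lesssim N.$$
*Given the earlier epochs, round $t$ is masked with probability at most $\sqrt d\,b$.*

The proof is in Appendix B.1.

#### 3.2.2. From Charges to Curvature

The dither should shrink in curved directions, as in Hazan and Levy (2014). However, the numbers $\alpha_t$ are only lower bounds, and the adversary can use unreported curvature to charge the dither. Algorithm 1 detects this through the correlation between the gradients and the dither. When the correlation becomes large, it ends the current *stage* and enlarges its regularizer.

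> **Algorithm 1** (one phase; $\epsilon=1/\log^3T$)
>
> 1. Set $\Psi(M)=\sum_{t<N}\alpha_t\|\mathbf u_t(M_t-M)\|^2+N^{4/5}\,\mathbb 1_{\sigma_N<N^{4/5}}\|M\|^2$.
> 2. *Start a stage.* Set $K=\frac12\nabla^2\Psi$ and define $\Sigma$ by (3.4). Set $\bar M=\widehat M=\arg\min_{\mathcal M}\Psi$. Set the affine functions $\ell_1,\dots,\ell_d$ to zero.
> 3. *Run the next epoch $I$.* Draw $s$ and follow $M_I=\bar M+\Sigma s$ with probes. Let $\hat g_I=\sum_{t\in I}\hat g_t$.
> 4. With $\vartheta_I=3-(\max I)/N$, update $\bar M\leftarrow\arg\min_{M\in\mathcal M}\big\{\langle\hat g_I,M\rangle+\frac{\epsilon\vartheta_I}2\|M-\bar M\|_K^2\big\}$.
> 5. For each $a\le d$, update $\ell_a(M)\leftarrow\ell_a(M)+s_a\langle\hat g_I,M_I-M\rangle$.
> 6. Stop if the phase is over. If $\sum_a\|\nabla\ell_a\|_{K^{-1}}^2\ge N$, set $\Psi\leftarrow\Psi+\frac1N\sum_a\ell_a^2$ and go to Line 2. Otherwise go to Line 3.

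Line 1 ensures $K\succeq\mu I$. The algorithm needs only matrix operations and convex quadratic minimization over $\mathcal M$.

Since $f_t$ is quadratic,
$$\sum_{t=1}^T\big[f_t(M_t)-f_t(M)\big]=\sum_{t=1}^T\langle g_t,M_t-M\rangle-\mathcal C(M),\qquad\mathcal C(M)\triangleq\sum_{t=1}^Tc_t\big(\Phi_t(M_t-M)\big). \tag{3.6}$$
The learner does not know $\mathcal C$. The next lemma shows that $\mathcal C$ nevertheless pays for every regularizer it builds. The use of squared linearized losses comes from the Online Newton Step (Hazan et al., 2007). Counting restarts through determinants follows Abbasi-Yadkori and Szepesvári (2011).

**Lemma 3.** *Phase $N$ has $\mathcal O(\log(2N))$ stages. There is a random variable $Z_N\ge0$ with $\mathbb EZ_N\lesssim N\kappa$ such that the regularizer of every stage satisfies*
$$\Psi(M)\lesssim\mathcal C(M)+Z_N\qquad\text{for all }M\in\mathcal M.$$

*Proof.* Each update in Line 6 multiplies $\det K$ by at least $1+\frac1N\sum_a\|\nabla\ell_a\|_{K^{-1}}^2\ge2$. Throughout the phase $K\succeq I$, and Lemma 2 gives $\|K\|\lesssim N^3$. This bounds the number of stages.

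The sum in Line 1 is at most $\mathcal C(M)$, because $R_t\succeq\alpha_tI$. The other term in Line 1 is present only when $N\kappa=N^{4/5}$, so it is $\mathcal O(N\kappa)$.

Let $s_t$ be the dither in round $t$. For a completed stage,
$$\ell_a(M)=\sum_ts_{t,a}\langle\bar g_t,M_t-M\rangle-\sum_ts_{t,a}\langle\nu_t,M_t-M\rangle,$$
where the sums run over the stage. Cauchy–Schwarz for the positive semi-definite form $c_t$ gives
$$\langle g_t,M_t-M\rangle^2\le4f_t(M_t)\,c_t\big(\Phi_t(M_t-M)\big).$$
So the square of the first sum is at most $\mathcal O(N)$ times this stage's share of $\mathcal C(M)$.

Uniformly over $\mathcal M$, the square of the second sum is at most a constant times
$$\Big(\sum_ts_{t,a}\langle\nu_t,M_t\rangle\Big)^2+\Big\|\sum_ts_{t,a}\nu_t\Big\|^2. \tag{3.7}$$
Whether round $t$ lies in a given stage is $\mathcal G_{t-1}$-measurable. By orthogonality of martingale differences, the expectations of (3.7), summed over $a$ and over the stages, total $\mathcal O(\sum_t\mathbb E\|\hat g_t\|^2)=\mathcal O(N^2\kappa)$. Take $Z_N$ to be $N\kappa$ plus $1/N$ times the sum of all terms (3.7). ∎

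**Theorem 2.** *On every critical system, under Assumptions 1–4, Algorithm 1 satisfies, for $T\ge2$,*
$$\mathbb E[\mathrm{Reg}_T]\lesssim\mathfrak R_T(\alpha)\log^4T.$$
*If the disturbances are bounded and oblivious but have no stochastic part, it still satisfies $\mathbb E[\mathrm{Reg}_T]\lesssim T^{4/5}\log^3T$.*

The proof is in Appendix B.2.

### 3.3. Back to Heterogeneous Curvatures

In the following corollaries, $W$ and $\mathrm{Var}_{\mathbf e}$ are as in Theorem 1.

**Corollary 1.** *On system (2.2), the minimax expected regret under Assumptions 2–4 is $\widetilde\Theta(\mathfrak R_T(\alpha))$ for every $\alpha\in[0,1]^T$. In particular, the second row of Table 1 holds.*

*Proof.* Combine Theorems 1(ii) and 2. It remains to evaluate $\mathfrak R_T$.

① **Pure Convexity/Quadraticity.** If $\alpha_t=\alpha$, both terms of the minimum increase with $t$, so the maximum is attained at $t=T$.

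② **Corrupted Quadraticity.** Times $t\le2|\mathcal T|$ contribute at most $(2|\mathcal T|)^{4/5}$. Later times have $\alpha_{1:t}\ge t/2$ and contribute $\mathcal O(T^{7/9})$. If the corruptions come first, the times $t=|\mathcal T|$ and $t=T$ attain these orders.

③ **Decaying Quadraticity.** For $0\le\gamma\le1/5$, we have $\alpha_{1:t}=\Theta(t^{1-\gamma})$, which gives $T^{(7+\gamma)/9}$. For larger $\gamma$, we have $\alpha_{1:T}=\mathcal O(T^{4/5})$, which gives $T^{4/5}$. ∎

In particular, the rate $T^{7/9}$ tolerates $T^{35/36}$ corrupted rounds, and this exponent cannot be increased on system (2.2).

**Corollary 2.** *If the curvatures are bounded below by a positive constant, every stable critical system with $d_{\mathbf y}\ge3$ has minimax expected regret $\widetilde\Theta(T^{7/9})$.*

This follows from Theorems 1(i) and 2.

## 4. Conclusion and Future Directions

We determined, up to logarithmic factors and in the worst case over critical systems, the regret of bandit LQR control with reactive costs for every curvature sequence. The interpolation between $\sqrt T$ and $T^{2/3}$ for oblivious costs becomes an interpolation between $T^{7/9}$ and $T^{4/5}$.

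Three questions remain open here. For vanishing curvature, our matching lower bound uses system (2.2), and other critical systems may be easier. We prove no lower bound for critical systems with two outputs. Finally, our probes leave the policy class, so the best rate for a learner restricted to playing policies from $\mathcal M$ may be larger.

## References

Y. Abbasi-Yadkori and C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. *COLT*, 2011.

A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

P. L. Bartlett, E. Hazan, and A. Rakhlin. Adaptive online gradient descent. *NIPS*, 2007.

A. Cassel and T. Koren. Bandit linear control. *NeurIPS*, 2020.

M. Charikar, C. Pabbaraju, and A. Tewari. From non-convex to strongly convex: Curvature-adaptive FTPL for online optimization. arXiv:2606.02948, 2026.

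O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.

P. Gradu, J. Hallman, and E. Hazan. Non-stochastic control with bandit feedback. *NeurIPS*, 2020.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

E. Hazan and K. Y. Levy. Bandit convex optimization: Towards tight bounds. *NIPS*, 2014.

H. Luo, M. Zhang, and P. Zhao. Adaptive bandit convex optimization with heterogeneous curvature. *COLT*, 2022.

O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

M. Simchowitz, K. Singh, and E. Hazan. Improper learning for non-stochastic control. *COLT*, 2020.

A. Suggala, Y. J. Sun, P. Netrapalli, and E. Hazan. Second order methods for bandit optimization and control. *COLT*, 2024.

Y. J. Sun and Z. Lu. Tight rates for bandit control beyond quadratics. arXiv:2410.00993, 2024.

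Y. J. Sun, S. Newman, and E. Hazan. Optimal rates for bandit nonstochastic control. *NeurIPS*, 2023.

Y.-H. Yan, J. Wang, and P. Zhao. Handling heterogeneous curvatures in bandit LQR control. *ICML*, 2024.

## A. Omitted Proofs of Section 3.1 (Lower Bound)

### A.1. Proof of Theorem 1

**The comparator.** For every real $r$,
$$\sum_{t\le N}c_t(\mathbf z_t(rM^\circ))=\sum_{t\le N}c_t(\mathbf z_t(0))+rX+r^2Y,$$
where
$$X=\sum_{t\le N}\langle2Q_t\mathbf e_t,\mathbf d_t^\circ\rangle,\qquad Y=\sum_{t\le N}c_t\big(\mathbf d_t^\circ,\mathbf u_t(M^\circ)\big).$$
We have $\mathbb E_\theta Y\lesssim\mu$. In case (i), this holds because $\mu=N$ and the summands are bounded. In case (ii), take $\mathbf n$ and $\mathbf u^\circ$ to be the fourth coordinate vector. Then $\mathbf d_t^\circ=\omega_t^\circ\mathbf n$, so
$$\mathbb E_\theta Y\lesssim\sum_{t\le N}(\mathbb E_\theta\lambda_t^2+h_t)\le Nb+2\sum_{t\le N}h_t\le5\mu.$$

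Let $r^\star=-c_2(b/h)\operatorname{sgn}X$, where $c_2\ge0$ is a small constant. Since $b\le h$, the policy $r^\star M^\circ$ lies in $\mathcal M$. Note that $b^2/h=\kappa$. By Lemma 1(b), the expected regret against this policy over the first $N$ rounds is at least
$$\mathcal E_\theta+N\kappa\left(c_2\frac{\mathbb E_\theta|X|}{bN}-\mathcal O(c_2^2)\right). \tag{A.1}$$

Fix a small constant $c_0>0$. If $\mathcal E_0\ge c_0N\kappa/L_N$, take $\theta=0$ and $c_2=0$. Then (A.1) is $\Omega(N\kappa/L_N)$.

**A learner with small excess.** Suppose instead that $\mathcal E_0<c_0N\kappa/L_N$. Lemma 1(c) and Pinsker's inequality give $\mathrm{TV}(P_0,P_1)\lesssim\sqrt{c_0}$. Define two functions of the record:
$$U=\sum_{t\le N}\psi_t\omega_t^\circ,\qquad Z=c_1\sum_{t\le N}\pi_t|\omega_t^\circ|.$$
Then $0\le Z\lesssim bN$. By Lemma 1(a), $X-U-\theta Z$ is a sum of bounded martingale differences. Its expected absolute value is therefore $\mathcal O(\sqrt N)$.

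For $t>j$, the variable $\omega_t^\circ$ equals $p_{t-j}$ plus an independent centered variable. Jensen's inequality gives $\mathbb E|\omega_t^\circ|\ge\mathbb E|p_1|>0$. By Markov's inequality,
$$\sum_{t\le N}P_0(|\omega_t|>\delta/2)\lesssim\frac{\mathcal E_0}{\delta\sqrt h}\le c_0N.$$
Since $\omega_t^\circ$ is bounded, it follows that
$$\mathbb E_0Z\ge c_1b\big((N-j)\mathbb E|p_1|-\mathcal O(c_0N)\big).$$
Using $|U|+|U+Z|\ge Z$, we obtain for small enough $c_0$
$$\mathbb E_0|U|+\mathbb E_1|U+Z|\ge\int Z\,d(P_0\wedge P_1)\ge\mathbb E_0Z-\mathcal O(bN)\,\mathrm{TV}(P_0,P_1)\gtrsim bN.$$
By (3.2), $bN\ge N^{7/9}$, which dominates $\sqrt N$. Hence $\mathbb E_\theta|X|\gtrsim bN$ for one value of $\theta$. For this $\theta$ and a small constant $c_2>0$, (A.1) is $\Omega(N\kappa)$. This proves (i), where $N=T$.

**The remaining rounds in case (ii).** We must stop the learner from recovering its loss after round $N$. Keep the same law of disturbances. For $t>N$, use $R_t=I$ and
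$$\mathbf y^\top Q_t\mathbf y=2\|\mathbf y\|^2-\frac{6r^\star\omega_t^\circ p_t}{\mathbb E[p_1^2]}\langle\mathbf v,\mathbf y\rangle\langle\mathbf n,\mathbf y\rangle.$$
For small $c_2$, we have $I\preceq Q_t\preceq3I$. The number $r^\star$ is determined by the cost matrices and disturbances of the first $N$ rounds, so Assumption 4 holds.

Given $\mathcal F_{t-1}$, the matrix $Q_t$ has mean $2I$ and the vector $2Q_t\mathbf e_t$ has mean $-6r^\star\omega_t^\circ\mathbf n$. The learner's expected excess over the zero policy in round $t$ is thus
$$\mathbb E\big[2\|\mathbf d_t\|^2-6r^\star\omega_t^\circ\omega_t+\|\mathbf u_t\|^2\big].$$
The same formula applies to the trajectory of $r^\star M^\circ$, because $r^\star$ is $\mathcal F_N$-measurable.

On system (2.2), $\omega_t=u_{t-j,4}$. For $t>N+j$, the terms that involve this variable add up to
$$3(\omega_t-r^\star\omega_t^\circ)^2-3(r^\star\omega_t^\circ)^2,$$
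which the comparator minimizes. The terms of the fast coordinates are nonnegative, and they vanish for the comparator. At most $2j$ boundary terms remain. Each is bounded below by a constant for the learner and bounded above by a constant for the comparator.

The rounds after $N$ therefore reduce the expected regret by at most $\mathcal O(1)$. Since $L_N=1$ and $N\kappa=\mathfrak R_T(\alpha)$, claim (ii) follows. ∎

### A.2. Proof of Proposition 1

Choose orthonormal vectors $\mathbf n,\mathbf v\in V^\perp$ with $\mathbf n^\top G^{[j]}\ne0$ for some $j$. The adversary now knows both $\omega_t$ and $\omega_t'=\langle\mathbf v,\mathbf d_t\rangle$.

Modify the construction as follows. Take $N=T$, $\zeta_t=0$ and $\mathbf a_t=p_t\mathbf v$, with $p_t$ uniform on $[-1,1]$. Take $\Lambda_t=I$ and $R_t=I$. Let $\pi_t$ be the indicator that $|\omega_t|,|\omega_t'|\le1$, and set
$$\mathbf y^\top S_t\mathbf y=\frac{q_t}8\langle\mathbf v,\mathbf y\rangle\Big[\operatorname{sgn}(\omega_t)p_t\langle\mathbf n,\mathbf y\rangle+\theta\pi_t\operatorname{sgn}(\omega_t^\circ)\big((p_t+\omega_t')\langle\mathbf n,\mathbf y\rangle-\omega_t\langle\mathbf v,\mathbf y\rangle\big)\Big].$$
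Again $\|S_t\|_{\rm F}\le1/2$. The $\theta$-term vanishes at $\mathbf y_t$, so the argument of Lemma 1(c) gives $P_0=P_1$.

As in Lemma 1(a), the conditional mean of $2Q_t\mathbf e_t$ is $c_1(\operatorname{sgn}\omega_t+\theta\pi_t\operatorname{sgn}\omega_t^\circ)\mathbf n$. In both environments, the expected excess over the zero policy is therefore at least $\mathbb E\sum_t\|\mathbf d_t\|^2$. If this is at least $c_0T$, we are done.

Otherwise $\sum_tP_0(\pi_t=0)\le c_0T$, so $\mathbb E_0Z\gtrsim T$ for small $c_0$. As in Appendix A.1, $\mathbb E_\theta|X|\gtrsim T$ for some $\theta$, while $Y\lesssim T$. The comparator $-c_2\operatorname{sgn}(X)M^\circ$ with a small constant $c_2>0$ gives linear regret. ∎

## B. Omitted Proofs of Section 3.2 (Algorithm)

### B.1. Proof of Lemma 2

An action $\mathbf u_i$ depends only on the dithers and on coins and directions with index at most $i+D$. By Assumption 4 and induction on $t$, the function $c_t$ is $\mathcal G_{t-1}$-measurable. So are $M_t$, $\bar{\mathbf z}_t(\cdot)$ and the events that round $t$ is free or masked.

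Write $\bar{\mathbf z}=\bar{\mathbf z}_t(M_t)$. In a probed round, $\mathbf z_t=\bar{\mathbf z}+\Delta_t$, so $\hat g_t$ is $\mathcal G_t$-measurable. Decompose $\nabla c_t(\bar{\mathbf z})=\gamma+\gamma^\perp\mathbf n$ with $\gamma\in V\times\mathbb R^{d_{\mathbf u}}$. Central differences are exact for quadratics. Averaging over $\Delta_t$ therefore sends $\hat\gamma_t$ to $\gamma$ and $\hat c_t$ to $c_t(\bar{\mathbf z})$. Euler's identity reads
$$2c_t(\bar{\mathbf z})=\langle\gamma,\bar{\mathbf z}\rangle+\gamma^\perp w_t.$$
Since $g_t=\Phi_t^\top\gamma+\gamma^\perp\phi_t$, this gives $\mathbb E[\hat g_t\mid\mathcal G_{t-1}]=\bar g_t$.

Suppose that $\phi_t\ne0$, and let $\varrho=w_t/\|\Sigma\phi_t\|$. Given the earlier epochs and the current epoch's coins and directions, $w_t$ is a constant plus $\langle\Sigma\phi_t,s\rangle$. Some coordinate of $\Sigma\phi_t$ has magnitude at least $\|\Sigma\phi_t\|/\sqrt d$. Thus $\varrho$ has conditional density at most $\sqrt d/2$. This proves the masking bound, and it also gives
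$$\mathbb E\big[\varrho^{-2}\mathbb 1_{|\varrho|\ge b}\big]\le\sqrt d/b.$$
By (3.5),
$$\|\Sigma\hat g_t\|\lesssim\frac{\beta_t}\kappa\big(1+|\varrho|^{-1}\mathbb 1_{|\varrho|\ge b}\big).$$
The coin $\beta_t$ is independent of $\varrho$. Hence both $\|\Sigma\hat g_t\|$ and $\mathbb E\|\Sigma\hat g_t\|^2$ are $\mathcal O(1/(\kappa b))=\mathcal O(N\kappa^3)$. If $\phi_t=0$, the round is never masked and the same bounds hold. The three estimates now follow from $\Sigma^2\succeq\kappa^2I+N\kappa^2K^{-1}$. ∎

### B.2. Proof of Theorem 2

The regret is always $\mathcal O(T)$, so we may assume that $T$ is large.

**Reduction.** Phase $N$ has at most $2N\kappa$ epochs. In expectation, it has at most $N\kappa$ probes and $\mathcal O(N\kappa)$ rounds that are not free.

The pair $\bar{\mathbf z}_t(M_t)$ differs from $\mathbf z_t$ only through a probe in progress. The pair $\bar{\mathbf z}_t(M)$ differs from $\mathbf z_t(M)$ only through probes and through actions before the current epoch. All actions are bounded, and $\sum_ii\|G^{[i]}\|<\infty$. Each epoch and each probe thus contributes $\mathcal O(1)$ to the sum of these differences, uniformly over $\mathcal M$. The costs are Lipschitz on bounded sets, so
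$$\mathbb E[\mathrm{Reg}_T]\le\mathbb E\max_{M\in\mathcal M}\sum_{t=1}^T\big[f_t(M_t)-f_t(M)\big]+\mathcal O\Big(\sum_NN\kappa_N\Big). \tag{B.1}$$

Fix a phase, and let $\bar M_t$ be the value of $\bar M$ in round $t$. We decompose
$$\langle g_t,M_t-M\rangle=\underbrace{\langle\hat g_t,\bar M_t-M\rangle}_{\text{① Descent}}+\underbrace{\langle\nu_t,\bar M_t-M\rangle}_{\text{② Noise}}+\underbrace{\langle\bar g_t,\Sigma s_t\rangle}_{\text{③ Charge}}+\underbrace{\langle g_t-\bar g_t,M_t-M\rangle}_{\text{④ Skipped}}.$$
The comparator is random, so the bounds below hold for all $M\in\mathcal M$ simultaneously. We call a term *negligible* if it does not depend on $M$ and its total over the phase has expectation at most $\mathcal O(N\kappa/\epsilon)$.

**① Descent.** Since $\vartheta_I\ge1$, the standard inequality for a projected gradient step gives
$$\langle\hat g_I,\bar M_I-M\rangle\le\frac{\epsilon\vartheta_I}2\Big(\|\bar M_I-M\|_K^2-\|\bar M_I^+-M\|_K^2\Big)+\frac1{2\epsilon}\|\hat g_I\|_{K^{-1}}^2,$$
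where $\bar M_I$ and $\bar M_I^+$ are the iterates before and after Line 4. The weight $3-t/N$ is at most $3$ just before the stage, and it falls by $|I|/N$ during epoch $I$. Also, $\|\widehat M-M\|_K^2\le\Psi(M)$, because $\widehat M$ minimizes the nonnegative quadratic $\Psi$ over $\mathcal M$. Summing over a stage and using $K\succeq\mu I$, we get
$$\sum_t\langle\hat g_t,\bar M_t-M\rangle\le\frac{3\epsilon}2\Psi(M)-\frac{\epsilon h}2\sum_t\|\bar M_t-M\|^2+\frac1{2\epsilon}\sum_I\|\hat g_I\|_{K^{-1}}^2. \tag{B.2}$$
Write $\hat g_I=\sum_{t\in I}\bar g_t-\sum_{t\in I}\nu_t$. Over the whole phase, Lemma 2 gives
$$\mathbb E\sum_I\|\hat g_I\|_{K^{-1}}^2\lesssim\frac N{\kappa\mu}+N\kappa\lesssim N\kappa, \tag{B.3}$$
since $\kappa^2\mu\ge1$. The last term of (B.2) is therefore negligible.

**② Noise.** Over a stage,
$$\sum_t\langle\nu_t,\bar M_t-M\rangle\le\sum_t\langle\nu_t,\bar M_t-\widehat M\rangle+\frac1{2\epsilon}\Big\|\sum_t\nu_t\Big\|_{K^{-1}}^2+\frac\epsilon2\Psi(M).$$
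The first term has mean zero. The second is negligible by martingale orthogonality and Lemma 2.

**③ Charge.** This term does not depend on $M$. The part $\kappa I$ of $\Sigma$ contributes $\mathcal O(N\kappa)$. By Lemma 2, the other part has the same expectation as
$$\kappa\sqrt N\sum_t\langle\hat g_t,K^{-1/2}s_t\rangle.$$
Consider all epochs of a stage except the last. The test in Line 6 has not been met after them. With $\ell_a$ taken at that time, their contribution is
$$-\kappa\sqrt N\sum_a(K^{-1/2}\nabla\ell_a)_a\le\kappa\sqrt N\Big(d\sum_a\|\nabla\ell_a\|^2_{K^{-1}}\Big)^{1/2}\le\sqrt d\,N\kappa.$$
The last epoch contributes at most $dN\kappa^2+\|\hat g_I\|_{K^{-1}}^2$. By (B.3) and the stage count in Lemma 3, term ③ is negligible.

**④ Skipped.** Each round that is not free contributes $\mathcal O(1)$, and the total is negligible. Let $J_I$ be the number of masked rounds in epoch $I$, and let $\bar J_I\le\sqrt d\,b|I|$ be its mean given the earlier epochs. Masked rounds contribute at most a constant times
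$$\sum_IJ_I\|\Sigma\|+\sum_I(J_I-\bar J_I)\|\bar M_I-M\|+\sqrt d\,b\sum_t\|\bar M_t-M\|.$$
The first sum is negligible, because $b\|\Sigma\|\le\kappa(b+\sqrt\kappa)$.

For fixed $M$, the second sum is a martingale with at most $2N\kappa$ increments of size $\mathcal O(1/\kappa)$. It is $N$-Lipschitz in $M$. Apply Azuma's inequality and a union bound over a $1/N$-net of $\mathcal M$. The expected supremum over $\mathcal M$ is then $\mathcal O(\sqrt{(N/\kappa)\log T})$. Since $N\kappa^3\ge1$, this supremum is negligible.

By the AM–GM inequality, the third sum, including its constant factor, is at most
$$\frac{\epsilon h}2\sum_t\|\bar M_t-M\|^2+\mathcal O\Big(\frac{Nb^2}{\epsilon h}\Big).$$
The first part cancels against (B.2). The second is negligible, because $b^2=\kappa h$.

**Combining the terms.** Summing over all phases gives, for every $M\in\mathcal M$,
$$\sum_{t=1}^T\langle g_t,M_t-M\rangle\le2\epsilon\sum_{\rm stages}\Psi(M)+Z',$$
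where $Z'$ does not depend on $M$ and $\mathbb EZ'\lesssim\epsilon^{-1}\sum_NN\kappa_N$. There are $\mathcal O(\log^2T)$ stages in total, and $\epsilon=1/\log^3T$. For large $T$, Lemma 3 therefore gives
$$2\epsilon\sum_{\rm stages}\Psi(M)\le\mathcal C(M)+\sum_NZ_N.$$
The term $\mathcal C(M)$ cancels in (3.6). By (B.1), conditionally on the disturbances and the environment's seed,
$$\mathbb E[\mathrm{Reg}_T]\lesssim\log^3T\sum_NN^{8/9}\mu_N^{-1/9}. \tag{B.4}$$
Since $\mu_N\ge N^{4/5}$, this proves the second claim of the theorem.

**Averaging over the disturbances.** Let $\mathbf Y_t$ stack $\mathbf y_t^{\rm nat},\dots,\mathbf y_{t-m+1}^{\rm nat}$. Then $\sigma_N=\lambda_{\min}(\sum_{t<N}\alpha_t\mathbf Y_t\mathbf Y_t^\top)$. Condition only on the sequences $\boldsymbol\xi$ and $\mathbf e^{\rm adv}$. Assumption 2 gives $\mathbb E[\mathbf Y_t\mathbf Y_t^\top]\succeq\mathrm{Var}_{\mathbf e}I$ for $t\ge m$.

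The summands are bounded, and any two that are at least $m$ rounds apart are independent. So the Frobenius distance $F$ between the sum and its mean satisfies $\mathbb EF\lesssim\sqrt N$. Moreover,
$$\sigma_N\ge\mathrm{Var}_{\mathbf e}(\alpha_{1:N}-m)-F.$$
Let $\mu_N^\star=\max\{N^{4/5},\alpha_{1:N}\}\le N$. The last display implies $\mu_N^\star\lesssim\mu_N+F$, and hence
$$\mathbb E[\mu_N^\star/\mu_N]\lesssim1+N^{1/2-4/5}\lesssim1.$$
Jensen's inequality now gives
$$\mathbb E\big[N^{8/9}\mu_N^{-1/9}\big]\lesssim N^{8/9}(\mu_N^\star)^{-1/9}\le\mathfrak R_T(\alpha).$$
Summing over the $\mathcal O(\log T)$ phases in (B.4) proves the first claim. ∎
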